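# Learning Distance Preserving Sparse Representations from Randomly Projected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection is a cheap way to shrink a dictionary learning problem. But the problem is non-convex, and it is hard to say what its optimal solution retains about the original data. Xiang, Xu and Ramadge compared code distances with data distances for manifold points that use the same codewords. Their bound depends on the residuals and on the coherence of the learned dictionary, and they conjectured an analogue for sparse data. We prove such a result for randomly generated sparse data, with no assumption on the learned solution. First, we show that every *global* minimizer of $\ell_1$ dictionary learning is close to the generating dictionary, which may be overcomplete. Second, we show that this survives a random projection of $\kappa$-sparse data to $\kappa\operatorname{polylog}(m)$ dimensions, where $m$ is the dictionary size. The learned codes have exactly the original supports and signs, and they preserve all pairwise distances with no additive error. The dimension is optimal up to the logarithmic factor.

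## 1 Introduction

Let the columns of $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ be data points. Dictionary learning [2] seeks codewords $B=[b_1,\dots,b_m]$ and sparse weights $W=[w_1,\dots,w_n]$ by solving

$$\min_{B,W}\ \tfrac12\|X-BW\|_F^2+\lambda\|W\|_1\qquad\text{s.t.}\quad\|b_i\|\le1,\quad i=1,\dots,m. \tag{1}$$

When $p$ is large, one can replace $X$ by $TX$, where $T\in\mathbb R^{d\times p}$ is a uniformly random matrix with orthonormal rows. Xiang, Xu and Ramadge [1, Theorem 3] studied the optimal solution of this projected problem for data on a manifold. For two points whose codes have the same support, of size $\kappa$, they obtained

$$\tfrac pd(1-\epsilon_1)(1-\epsilon_2)\|w_1-w_2\|^2\le\|x_1-x_2\|^2\le\tfrac pd(1+\epsilon_1)(1+\epsilon_2)\big(\|w_1-w_2\|^2+2\mu_1^2+2\mu_2^2\big). \tag{2}$$

Here $\epsilon_1$ is the distortion of the projection [3], $\mu_j$ is the length of a residual, and $\epsilon_2=(\kappa-1)M(B)$, where $M(B)=\max_{i\ne k}|b_i^Tb_k|$. They conjectured a similar result for $\kappa$-sparse data.

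Later embedding theorems improve $\epsilon_1$ [4]. The harder issue is that the supports, the residuals and $\epsilon_2$ all depend on the unknown optimizer. Moreover, for $m\ge2d$ unit codewords, the Welch bound shows that $\epsilon_2<1$ requires $d>(\kappa-1)^2/2$. An unconditional result calls for a description of the global minimizers of (1).

The descriptions known to us are local, or concern other criteria. Gribonval and Schnass [5] proved local identifiability of a basis. Geng, Wang and Wright [6] treated overcomplete dictionaries. Gribonval, Jenatton and Bach [7], the closest earlier work, showed that (1) has a local minimum near the generating dictionary. For a randomly projected dictionary, the coherence conditions in [6, 7] restrict $\kappa$ to $O(\sqrt d)$. Uniqueness among sharp local minima is known for square dictionaries [8]. Global identifiability is known for criteria involving matrix volume [9, 10], and when competing codes are constrained to be $\kappa$-sparse [12]. The idea that dictionary learning can undo an unknown projection appears in [11]. There are also algorithms that provably recover dictionaries, e.g. [13–15], but their guarantees do not identify the minimizers of (1).

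We determine these minimizers under a standard random model. First (§2), we construct a reference dictionary near the generating one, and use the lasso dual to show that every dictionary away from it has larger cost. Our conditions have the form that Candès and Plan [16] require for a *known* dictionary, with larger powers of the logarithm. Second (§3), we show that random projection preserves these conditions. This yields a version of (2) for all pairs, without $\epsilon_2$ or residuals, in dimension nearly linear in $\kappa$.

## 2 Locating the Optimal Dictionary By Duality

Write $L=\ln m$ and $q=\kappa/m$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $N_S$ for the columns of $N$ indexed by $S$. Fix $R\ge1$. Implicit constants depend only on $R$, and $m$ is sufficiently large in terms of $R$. All $o(\cdot)$ estimates are as $m\to\infty$, uniformly in the other parameters.

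**Definition 1.** *A random vector $z\in\mathbb R^m$ is a $(\kappa,R)$ signal if its support $S$ is a uniformly random set of size $\kappa$, its nonzero magnitudes lie in $[1,R]$, and, given the support and magnitudes, its sign vector $s\in\{\pm1\}^S$ is uniform.*

The magnitudes may depend on each other and on $S$. We put them in a diagonal matrix $\Lambda$, so that $z_S=\Lambda s$. In this section the data points are $y=Az$, where $A\in\mathbb R^{d\times m}$ has unit columns and

$$M(A)\le L^{-7},\qquad \sigma:=\sqrt q\,\|A\|\le L^{-7},\qquad 1/m\le\lambda\le1/2. \tag{3}$$

The cost of one point, divided by $\lambda$, has the dual form used for screening in [1]:

$$\ell_B(y):=\min_w\Big\{\tfrac1{2\lambda}\|y-Bw\|^2+\|w\|_1\Big\}=\max_{\|B^T\theta\|_\infty\le1}\Big\{\theta^Ty-\tfrac\lambda2\|\theta\|^2\Big\}. \tag{4}$$

The penalty introduces a bias, so $A$ need not be stationary. To correct it, we use the closed form of a lasso solution with prescribed signs, as in [7, 17]. For a dictionary $B$, let $U=(A-B)/\lambda$ and $G=B_S^TB_S$, and let $\Pi$ project onto the range of $B_S$. When $G$ is invertible, set

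$$\Theta=B_SG^{-1}+(I-\Pi)U_S\Lambda,\qquad H=\Lambda-\lambda G^{-1}+\lambda G^{-1}B_S^TU_S\Lambda. \tag{5}$$

Then

$$y=B_SHs+\lambda\Theta s,\qquad B_S^T\Theta=I. \tag{6}$$

Thus $Hs$ and $\Theta s$ are candidate primal and dual solutions.

To exclude badly conditioned supports, put $\eta=L^{-5}$. Let $\chi$ be the function of $\max\{\|A_S^TA_S-I\|,\|U_S\|\}$ that equals $1$ on $[0,\eta]$, equals $0$ beyond $2\eta$, and is linear in between. Whenever $\chi>0$,

$$G=I+O(\eta),\qquad \Theta=B_S(I+O(\eta))+U_S\Lambda=B_S+O(\eta),\qquad H=\Lambda-\lambda I+O(\lambda\eta). \tag{7}$$

Inside expectations, matrices with columns indexed by $S$ are padded with zero columns, and products with $\chi=0$ are zero. The lemmas are proved in the supplemental material.

**Lemma 1.** *There is a dictionary $\hat A$ with unit columns, $\|\hat A\|\le2\|A\|$ and $\|\hat a_k-a_k\|=O(\lambda\sigma)$, such that for $B=\hat A$ we have $\Pr(\chi<1)\le m^{-99}$ and*

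$$\mathbb E[\chi\,\Theta H^T]=\hat A\operatorname{diag}(\gamma),\qquad \gamma_k=\mathbb E[\chi H_{kk};\,k\in S]\in[q/3,\,2Rq]. \tag{8}$$

From now on $\Theta,H,\chi$ refer to $\hat A$ unless stated otherwise. Call $z$ *regular* if

$$\chi=1,\qquad\|(H-\Lambda+\lambda I)s\|_\infty\le\lambda/L,\qquad|\hat a_l^T\Theta s|\le1/2\quad\text{for all }l\notin S.$$

Near $\hat A$, a regular point is encoded almost as its soft threshold $z^\circ=z-\lambda\operatorname{sign}(z)$.

**Lemma 2.** *The signal is regular with probability at least $1-m^{-90}$. Suppose $\|B-\hat A\|_F=O(\lambda/(L\sqrt\kappa))$. For every regular $z$, the primal problem in (4) has a unique solution $w$, and $\operatorname{sign}w=\operatorname{sign}z$. For any two regular signals,*

$$\|(w_1-w_2)-(z_1^\circ-z_2^\circ)\|=O(\lambda/L)\,\|z_1-z_2\|. \tag{9}$$

We now turn to an arbitrary $B$. It may omit some $\hat a_k$, repeat others, or contain mixtures of them. We measure its failure to cover $\hat A$ by

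$$\Phi(B)=\sum_{k=1}^m\min\{1-c_k,\,h\},\qquad c_k=\max_i|b_i^T\hat a_k|,\qquad h=L^{-3/2}.$$

The dual geometry explains why this failure is costly. If no codeword is near $\hat a_k$, the dual point can move farther in that direction, which raises the cost of a fraction $q$ of the data. A duplicate codeword forces only a much smaller retreat. A mixture matters only when two of its ingredients occur together, and each such pair occurs with probability at most $q^2$.

For a sufficiently large constant $C_1$, define $\xi_B=\min\{\ell_B(y)-\ell_{\hat A}(y),\,C_1\kappa\}$ when $z$ is regular, and $\xi_B=0$ otherwise.

**Lemma 3.** *For every $B$ with $m$ columns of norm at most $1$, we have $|\xi_B|=O(\kappa)$ and*

$$\mathbb E\xi_B+m^{-40}\ge q\Phi(B)/7,\qquad \mathbb E\xi_B^2=O(\kappa)\,(\mathbb E\xi_B+m^{-40}). \tag{10}$$

Since Lemma 3 covers the whole feasible set, it determines the global minimizers.

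**Theorem 1.** *Assume (3). Let $z_1,\dots,z_n$ be i.i.d. $(\kappa,R)$ signals, with $\kappa m^2dL^3/\lambda^2\le n\le m^{10}$. With probability at least $1-m^{-10}$, every global minimizer $(B,W)$ of (1) for the data $Az_j$ satisfies, after one signed permutation of its codewords,*

$$\max_k\|b_k-a_k\|=O\big(\lambda\sigma+m\sqrt{dL/n}\big),\qquad \operatorname{sign}w_j=\operatorname{sign}z_j\quad\text{for all }j,$$

*and, for all $i,j$,*

$$\big(1-\lambda-O(\lambda/L)\big)\|z_i-z_j\|\le\|w_i-w_j\|\le\big(1+O(\lambda/L)\big)\|z_i-z_j\|. \tag{11}$$

*Proof.* Take a net of feasible dictionaries with columnwise mesh $m^{-50}$ and size at most $(3m^{50})^{dm}$. For a regular point, $\|y\|=O(\sqrt\kappa)$. Any optimal code has residual at most $\|y\|$ and satisfies $\|w\|_1\le\|y\|^2/(2\lambda)$. Hence moving $B$ to the net changes $\xi_B$ and $\Phi(B)$ by $O(m^{-46})$.

Put $u=60dmL$. By Bernstein's inequality, with probability at least $1-m^{-20}$, every $B$ in the net satisfies

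$$\frac1n\sum_j\xi_B(z_j)\ge\mathbb E\xi_B-\sqrt{2u\,\mathbb E\xi_B^2/n}-O(\kappa u/n).$$

By (10), the square root is at most $\frac12(\mathbb E\xi_B+m^{-40})+O(\kappa u/n)$. Therefore every feasible $B$ satisfies

$$\frac1n\sum_j\xi_B(z_j)\ge q\Phi(B)/14-O(\kappa dmL/n+m^{-40}).$$

All $n$ signals are regular with probability at least $1-m^{-80}$. Since $\hat A$ is feasible, the left side is then nonpositive at any global minimizer. So

$$\Phi(B)=O(m^2dL/n)=O\big(\lambda^2/(\kappa L^2)\big)<h.$$

Thus every $c_k$ exceeds $1-h$. The codewords attaining these maxima are distinct because $M(\hat A)=o(1)$. After a signed permutation, $\|B-\hat A\|_F^2\le2\Phi(B)$. Lemma 1 gives the bound on the codewords, and Lemma 2 gives the signs and (9). Finally, nonzero magnitudes are at least $1$, so coordinatewise

$$(1-\lambda)|z_i-z_j|\le|z_i^\circ-z_j^\circ|\le|z_i-z_j|.$$

This proves (11). □

## 3 Random Projections of the Data

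We now return to data in $\mathbb R^p$. Let $\Psi\in\mathbb R^{p\times m}$, with $p\le m$, have unit columns and satisfy

$$M(\Psi)\le L^{-8},\qquad\sqrt q\,\|\Psi\|\le L^{-8}. \tag{12}$$

Let $x_j=\alpha\Psi z_j$, where $\alpha>0$ and the $z_j$ are i.i.d. $(\kappa,R)$ signals independent of $T$. Ordinary $\kappa$-sparse vectors correspond to $\Psi=I$ and $m=p$. In that case (12) follows from the condition on $d$ below.

**Theorem 2.** *Write $\lambda=\alpha\bar\lambda\sqrt{d/p}$, and suppose that*

$$\kappa L^{16}\le d\le p,\qquad 1/m\le\bar\lambda\le1/3,\qquad \kappa m^2dL^3/\bar\lambda^2\le n\le m^{10}.$$

*With probability at least $1-m^{-9}$, every global minimizer of (1) for the data $TX$ has the following properties. After one signed permutation, $\operatorname{sign}w_j=\operatorname{sign}z_j$ for all $j$. For all pairs $i,j$,*

$$(1-\bar\lambda-\epsilon)\|x_i-x_j\|\le\sqrt{p/d}\,\|w_i-w_j\|\le(1+\epsilon)\|x_i-x_j\|. \tag{13}$$

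*Here $\epsilon=O(\sqrt{L/d}+\bar\lambda/L+\epsilon_\Psi)$. We can take $\epsilon_\Psi=0$ if $\Psi$ is orthogonal, and $\epsilon_\Psi=M(\Psi)L+\sqrt{qL}\,\|\Psi\|$ in general.*

*Proof.* Apply the Johnson–Lindenstrauss inequality [20] to the vectors $\psi_k$ and $\psi_k\pm\psi_l$. With probability at least $1-m^{-100}$, the map $\sqrt{p/d}\,T$ preserves their norms within $1\pm\epsilon_1$, where $\epsilon_1=O(\sqrt{L/d})$. Set $\rho_k=\sqrt{p/d}\,\|T\psi_k\|$ and $a_k=T\psi_k/\|T\psi_k\|$. Polarization gives $M(A)=O(M(\Psi)+\epsilon_1)\le L^{-7}$.

For a fixed unit $v\in\mathbb R^d$, the vector $T^Tv$ is uniform on the sphere. Concentration on the sphere [20] gives $\|\Psi^TT^Tv\|\le\sqrt{m/p}+t\|\Psi\|/\sqrt p$ with probability at least $1-2e^{-ct^2}$. Take $t=C\sqrt d$ and a union bound over a $1/2$-net of size $5^d$. With probability at least $1-e^{-d}$,

$$\|A\|=O(\sqrt{m/d}+\|\Psi\|),\qquad\text{so}\qquad\sigma=O(L^{-8}).$$

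Condition on such a $T$. Then $Tx_j=\alpha'Az_j'$, where $\alpha'=\alpha(1-\epsilon_1)\sqrt{d/p}$ and $z_j'=\operatorname{diag}(\rho)z_j/(1-\epsilon_1)$ is a $(\kappa,2R)$ signal. Dividing the data, the weights and $\lambda$ by $\alpha'$ gives the setting of Theorem 1, with penalty $\bar\lambda/(1-\epsilon_1)$. This proves the claim about signs. It also proves (13) with $\alpha\|z_i-z_j\|$ in place of $\|x_i-x_j\|$.

These two distances agree when $\Psi$ is orthogonal. Otherwise, enlarge $S_i\cup S_j$ at random to a uniform set of size $2\kappa$. Fact (b) of the supplemental material and a union bound over pairs show that they agree within a factor $1\pm O(\epsilon_\Psi)$. □

Compared with (2), the bound (13) covers points with different supports. It contains neither residuals nor the coherence of the learned dictionary. Its projection error $\sqrt{L/d}$ does not grow with $\kappa$.

The factor $1-\bar\lambda$ is sharp up to $O(\epsilon)$: by (9), it is attained by signals with disjoint supports and all magnitudes equal to $1$. The dimension is also nearly necessary. A lasso problem in $\mathbb R^d$ always has a solution with at most $d$ nonzero weights, so the claim about signs fails when $d<\kappa$.

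Theorem 2 does not replace (2) for arbitrary manifolds, and some restriction is unavoidable. Suppose $m=n$ and $\lambda<\min_j\|Tx_j\|$. Take the normalized projected points as codewords, with $W=\operatorname{diag}(\|Tx_j\|-\lambda)$. This solution is optimal, because $\|Bw\|\le\|w\|_1$ for every feasible $B$. Its codes are orthogonal however close the data points are.

## 4 Conclusion

For randomly generated sparse data, the global minimizers of $\ell_1$ dictionary learning approximate the generating dictionary and recover the exact signed supports. This remains true after projection to a dimension nearly linear in the sparsity, and all pairwise distances are then preserved. The results assume noiseless data, coefficients bounded away from zero, and the correct dictionary size. We have not optimized the logarithmic powers or the sample size, and we do not claim an efficient method for solving (1).

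## Supplemental Material

We use three known facts. For a suitable absolute constant $C$, each holds with probability at least $1-m^{-100}$.

**(a)** For a fixed matrix $N$ with $m$ columns, $\|N_S\|\le C(\sqrt q\,\|N\|+\sqrt L\max_k\|n_k\|)$. This is the matrix Chernoff bound for sampling without replacement [18], applied in the column span of $N$.

**(b)** If $N$ has unit columns, then $\|N_S^TN_S-I\|\le C(M(N)L+\sqrt{qL}\,\|N\|)$, provided the right side is below $1$ [19].

**(c)** If $v$ depends only on $S$ and $\Lambda$, then $|v^Ts|\le C\sqrt L\,\|v\|$. This is Hoeffding's inequality.

We also use $\Pr(k\in S)=q$, $\Pr(k,l\in S)\le q^2$ for $k\ne l$, and $q\le\sigma^2$. The $k$th coordinate vector is $\delta_k$.

### A Proof of Lemma 1

We apply Brouwer's theorem on a neighborhood that controls both column and operator norms, as in [13]. Put $\rho=\sigma\sqrt L$, so that $\rho^2\le\sigma$. Let

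$$\mathcal K=\{V:\ v_k\perp a_k\text{ and }\|v_k\|\le\rho\text{ for all }k,\ \ \|V\|\le\|A\|\}.$$

This set is compact and convex. For $V\in\mathcal K$, define unit codewords

$$b_k=\sqrt{1-\lambda^2\|v_k\|^2}\,a_k-\lambda v_k.$$

In this proof $U,G,\Theta,H,\chi$ refer to this $B$. We have $U=V+A\operatorname{diag}(O(\rho^2))$. It follows that $\|U\|,\|B\|\le2\|A\|$ and $\|u_k\|\le2\rho$. Both $u_k^Ta_k$ and $u_k^Tb_k$ are $O(\rho^2)$. By (a) and (b), the two norms defining $\chi$ are $O(L^{-6})$ with probability at least $1-m^{-99}$, and then $\chi=1$.

Define $Q$ and $N$ by

$$Q=\mathbb E[\chi\Theta H^T]=B\operatorname{diag}(\nu)+U\operatorname{diag}(\omega)+N,$$

where

$$\nu_k=\mathbb E[\chi(\Lambda_{kk}-\lambda);\,k\in S],\qquad\omega_k=\mathbb E[\chi\Lambda_{kk}(\Lambda_{kk}-\lambda);\,k\in S]\ge q/3.$$

*Operator norm of $N$.* By (7), $N=\mathbb E[\chi(B_SN_1+U_SN_2)]$ with $\|N_1\|,\|N_2\|=O(\eta)$. For unit vectors $f$ and $v$, Cauchy–Schwarz gives

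$$|f^TNv|\le O(\eta)\,\mathbb E\big[(\|B_S^Tf\|+\|U_S^Tf\|)\|v_S\|\big]=O(\eta q\|A\|).$$

*Columns of $N$.* For $k\in S$, let

$$g_k=\|(G-I)\delta_k\|+\|U_S^Tb_k\|+\|B_S^Tu_k\|.$$

The $k$th entries of these three vectors are $O(\rho^2)$. Given $k\in S$, each other index is present with probability at most $q$. Hence $\mathbb E[g_k\mid k\in S]=O(\sigma)$. When $\chi>0$, (5) gives

$$\Theta\delta_k=b_k+\Lambda_{kk}u_k+O(g_k),\qquad H^T\delta_k=(\Lambda_{kk}-\lambda)\delta_k+O(g_k).$$

Therefore $\|n_k\|=O(q\sigma)$.

*The fixed point.* Set $\gamma_k=a_k^TQ\delta_k/(a_k^Tb_k)$. Then

$$(\gamma_k-\nu_k)\,a_k^Tb_k=\omega_ka_k^Tu_k+a_k^Tn_k,$$

so $(\gamma_k-\nu_k)/\omega_k=O(\sigma)$. Define $\mathcal F(V)$ to have columns

$$v_k-\frac{Q\delta_k-\gamma_kb_k}{\omega_k}=(v_k-u_k)-\frac{n_k}{\omega_k}+\frac{\gamma_k-\nu_k}{\omega_k}\,b_k.$$

The left side is orthogonal to $a_k$. The right side shows that each column has norm $O(\sigma)\le\rho$, and that $\|\mathcal F(V)\|=O(\eta+\sigma)\|A\|\le\|A\|$. Thus $\mathcal F$ maps $\mathcal K$ into itself. It is continuous because $\chi$ is continuous and vanishes before $G$ becomes singular.

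At a fixed point, $Q=B\operatorname{diag}(\gamma)$ and $\|v_k\|=O(\sigma)$. Take $\hat A=B$. By (6), $\gamma_k=b_k^TQ\delta_k=\mathbb E[\chi H_{kk};\,k\in S]$. The bounds on $\gamma_k$ follow from (7). □

### B Proof of Lemma 2

*Regularity.* When $\chi=1$, the rows of $H-\Lambda+\lambda I$ have norm $O(\lambda\eta)$. Lemma 1 gives $M(\hat A)=O(L^{-7})$. Apply (a) to each row $\hat a_l^T\hat A$, with its $l$th entry set to zero. Together with (7), this gives $\|\Theta^T\hat a_l\|=O(\eta)$ for all $l\notin S$. Fact (c) and a union bound prove the first claim.

*Signs.* Fix a regular $z$. Replacing $\hat A$ by $B$ changes $U_S$ by $O(1/(L\sqrt\kappa))$. In the region considered, $\Theta$ and $(H-\Lambda)/\lambda$ in (5) are $O(1)$-Lipschitz functions of $(B_S,U_S)$. Since $\|s\|=\sqrt\kappa$, the dual candidate moves by $O(1/L)$ and the primal candidate moves by $O(\lambda/L)$.

The new candidates $\theta_B$ and $w$ therefore satisfy

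$$\|w-z^\circ\|_\infty=O(\lambda/L),\qquad\operatorname{sign}w=\operatorname{sign}z,\qquad|b_l^T\theta_B|\le\tfrac12+O(1/L)<1\quad(l\notin S).$$

With (6), these give the lasso optimality conditions. The solution is unique because the last inequality is strict and $B_S$ has full rank.

*Distances.* Extend $s_1,s_2$ by zeros. Let $J$ be the set where they agree and are nonzero, and let $J'=(S_1\cup S_2)\setminus J$. Then $\sqrt{|J'|}\le\|z_1-z_2\|$.

Put $\Delta=(w_1-z_1^\circ)-(w_2-z_2^\circ)$. Its entries are $O(\lambda/L)$, so $\|\Delta_{J'}\|=O(\lambda/L)\|z_1-z_2\|$. The two residuals differ by

$$(A-B)(z_1-z_2)+\lambda B(s_1-s_2)-B\Delta,$$

and $B_J^T$ annihilates this vector by (6). Thus

$$B_J^TB_J\Delta_J=B_J^T(A-B)(z_1-z_2)+B_J^TB_{J'}\big(\lambda(s_1-s_2)-\Delta\big)_{J'}.$$

For $j=1,2$, we have $\|(A-B)_{S_j}\|=O(\lambda/L)$ and $\|B_{S_j}^TB_{S_j}-I\|=O(1/L)$. Since $J\subseteq S_1\cap S_2$, it follows that $\|B_J^TB_{J'}\|=O(1/L)$ and $B_J^TB_J=I+O(1/L)$. Hence $\|\Delta_J\|=O(\lambda/L)\|z_1-z_2\|$, proving (9). □

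### C Proof of Lemma 3

Fix $B$ and write $\Phi=\Phi(B)$. Put $\tau=L^{-3}$ and $\beta=\sqrt L\,\tau=L^{-5/2}$. We construct a dual point for $B$ that is linear in $s$, so that (c) applies to it.

**Step 1: Match codewords.** Call $k$ *matched* if $c_k\ge1-h$, and *missing* otherwise. Since $M(\hat A)=O(L^{-7})$, a codeword has absolute correlation at least $0.9$ with at most one $\hat a_k$. We may therefore relabel and change signs so that $b_k^T\hat a_k=c_k$ for every matched $k$.

Call the remaining codewords *spare*. Their number equals the number of missing indices, which is at most $\Phi/h$. A matched $k$ is *crowded* if some spare codeword has absolute correlation at least $0.9$ with $\hat a_k$. There are at most $\Phi/h$ crowded indices. Define

$$t_k=\begin{cases}1+h/2&k\text{ missing},\\1-L^{-7/4}&k\text{ crowded},\\1&\text{otherwise}.\end{cases}$$

Let $E$ have columns $e_k=b_k-\hat a_k$ for matched $k$, and $e_k=0$ for missing $k$. Put $\tilde A=\hat A+E$. For matched $k$,

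$$e_k^T\hat a_k=-(1-c_k),\qquad\|e_k\|^2\le2(1-c_k)\le2h. \tag{14}$$

In particular, $\|E\|_F^2\le2\Phi$.

**Step 2: Remove a few indices.** Let $P$ project onto the left singular vectors of $E$ whose singular values exceed $1/(L\sqrt q)$. Its rank $r$ satisfies

$$r\le2qL^2\Phi,\qquad\text{and}\qquad\sqrt q\,\|(I-P)E\|\le1/L.$$

Call $k$ *heavy* if $\|P\hat a_k\|>\tau$. The number of heavy indices is at most $r\|\hat A\|^2/\tau^2=O(L^{-6}\Phi)$.

For a codeword $b$, let $I(b)=\{k:|b^T\hat a_k|>\tau\}$. Gershgorin's theorem gives $|I(b)|\tau^2\le1+|I(b)|M(\hat A)$, so $|I(b)|\le2/\tau^2$. If $k$ is matched and $l\in I(b_k)\setminus\{k\}$, then $|e_k^T\hat a_l|>\tau/2$. Hence

$$|I(b_k)|-1\le4\|\hat A\|^2\|e_k\|^2/\tau^2.$$

Summing over matched and spare codewords gives

$$\sum_b|I(b)|\,(|I(b)|-1)=O\big(\tau^{-4}(\|\hat A\|^2+h^{-1})\Phi\big).$$

Obtain $S'$ from $S$ by removing the heavy indices, and by removing every set $S\cap I(b)$ that has at least two elements. Then

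$$\mathbb E|S\setminus S'|=O\big(L^{-6}+\sigma^2\tau^{-4}h^{-1}\big)\,q\Phi=O(L^{-1/2})\,q\Phi. \tag{15}$$

Let $\mathcal G$ be the event that $\chi=1$ and that (a) holds for each of these fixed matrices:

- $(I-P)E$;
- $P\hat A$, with the heavy columns set to zero;
- for each codeword $b$, the row $b^T\hat A$, with the entries in $I(b)$ set to zero.

The event $\mathcal G$ depends only on $S$ and has probability at least $1-m^{-90}$. On it,

$$\|(I-P)E_S\|=O(1/L+\sqrt{Lh})=o(1),\qquad\|P\hat A_{S'}\|=O(\beta). \tag{16}$$

Also, for each codeword $b$, the set $I(b)\cap S'$ has at most one element, and the remaining entries of $\hat A_{S'}^Tb$ have total Euclidean norm $O(\beta)$. Steps 3–5 take place on $\mathcal G$.

**Step 3: Construct a feasible dual point.** Put $\Theta_1=(I-P)\Theta_{S'}$. By (7) and (16),

$$\|P\Theta_{S'}\|=O(\beta),\qquad\|\Theta_1-\hat A_{S'}\|=O(\beta). \tag{17}$$

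By (6), (16) and (17),

$$F:=\tilde A_{S'}^T\Theta_1=I-\hat A_{S'}^TP\Theta_{S'}+E_{S'}^T(I-P)\Theta_{S'}=I+o(1). \tag{18}$$

Let $\Theta'$ equal $\Theta_1F^{-1}\operatorname{diag}(t_{S'})$ on the columns in $S'$, and zero on those in $S\setminus S'$. Write $\theta'=\Theta's$ and $\theta=\Theta s$. Then $\|\Theta'\|=O(1)$, and

$$\tilde a_k^T\Theta'=t_k\delta_k^T\quad(k\in S'),\qquad\|\Theta'^Tv\|=O(\|\hat A_{S'}^Tv\|+\beta\|v\|)\quad\text{for all }v. \tag{19}$$

Consider a codeword $b$. If $I(b)\cap S'$ is empty, then (19) and (c) give $|b^T\theta'|=O(\beta\sqrt L)=O(L^{-2})$.

Otherwise $I(b)\cap S'=\{k\}$. Set $g=b^T\hat a_k/(\tilde a_k^T\hat a_k)$ and $v=b-g\tilde a_k$. The definition of $c_k$ gives $|g|\le1$. The $k$th entry of $\hat A_{S'}^Tv$ is zero, and its other entries have norm $O(\beta)$. For the contribution of $\tilde a_k$, this uses Step 2 for $b_k$ when $k$ is matched, and (7) when $k$ is missing. By (19) and (c),

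$$|b^T\theta'|\le|g|\,t_k+O(L^{-2}).$$

There are four cases.

- If $k$ is matched and $b$ is the codeword $b_k$, then $v=0$. The error term vanishes, and $t_k\le1$.
- If $k$ is missing, then $|g|t_k\le(1-h)(1+h/2)\le1-h/2$.
- If $k$ is crowded, then $|g|t_k\le1-L^{-7/4}$.
- In the remaining case, $|g|t_k\le0.9/(1-h)$.

In each case $|b^T\theta'|\le1$. So $\theta'$ is feasible for $B$ with conditional probability at least $1-m^{-99}$.

**Step 4: Bound the displacement.** On the columns in $S'$,

$$\Theta'-\Theta=\Theta_1F^{-1}\big(\operatorname{diag}(t_{S'})-F\big)-P\Theta_{S'}.$$

Using (17), (18) and $\|P\Theta_{S'}\|_F^2=O(r\beta^2)$, we obtain

$$\|\Theta'-\Theta\|_F^2=O\Big(|S\setminus S'|+r\beta^2+\sum_{k\in S}(t_k-1)^2+\beta^2\|E_S\|_F^2+\|E_S^T\hat A_S\|_F^2\Big).$$

The expectation of the first term is bounded in (15). Those of the next three are $O(L^{-3}q\Phi)$, $O(hq\Phi)$ and $O(\beta^2q\Phi)$. For the last, we separate diagonal from off-diagonal entries and use (14):

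$$\mathbb E\|E_S^T\hat A_S\|_F^2\le qh\Phi+q^2\|\hat A\|^2\|E\|_F^2=O(h+\sigma^2)\,q\Phi.$$

Consequently,

$$\mathbb E[\|\theta'-\theta\|^2;\,\mathcal G]=\mathbb E[\|\Theta'-\Theta\|_F^2;\,\mathcal G]=o(q\Phi). \tag{20}$$

**Step 5: Compute the increase in the dual objective.** Define

$$\zeta=(\theta'-\theta)^T\hat A_SHs-\tfrac\lambda2\|\theta'-\theta\|^2$$

on $\mathcal G$, and $\zeta=0$ elsewhere. By (6), this is the dual objective in (4) at $\theta'$ minus its value at $\theta$.

The average of the first term over $s$ is $\langle\hat A_S^T\Theta'-I,H\rangle$, where the bracket is the Frobenius inner product. By (19), the rows of $\hat A_S^T\Theta'$ indexed by $S'$ agree with those of $\operatorname{diag}(t_S)-E_S^T\Theta'$. Every row of either matrix, and of $H$, has norm $O(1)$. The average is therefore at least

$$\sum_{k\in S}(t_k-1)H_{kk}-\langle E_S,\Theta H^T\rangle-O\big(\|E_S\|_F\|\Theta'-\Theta\|_F+|S\setminus S'|\big).$$

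By (15), (20) and Cauchy–Schwarz, the error term has expectation $o(q\Phi)$. So does the quadratic term in $\zeta$. In the first two terms above, replacing the indicator of $\mathcal G$ by $\chi$ changes the expectation by at most $m^{-50}$. Now (8) and (14) give

$$\mathbb E\zeta\ge\sum_{k\text{ matched}}\gamma_k(1-c_k)+\frac h2\sum_{k\text{ missing}}\gamma_k-L^{-7/4}\sum_{k\text{ crowded}}\gamma_k-o(q\Phi)-m^{-50}.$$

The first two terms total at least $q\Phi/6$. The third has size $O(L^{-1/4}q\Phi)$. Thus

$$\mathbb E\zeta\ge q\Phi/7-m^{-50}. \tag{21}$$

**Step 6: Return to the cost.** On $\mathcal G$ we have $|\zeta|=O(\sqrt\kappa\,\|\theta'-\theta\|)=O(\kappa)$. Choose $C_1$ so that $|\zeta|\le C_1\kappa$. By (20), $\mathbb E\zeta^2=O(\kappa q\Phi)$.

For regular $z$, the point $\theta$ is dual optimal for $\hat A$, and $\ell_{\hat A}(y)=O(\kappa)$. Since $\ell_B\ge0$, it follows that $|\xi_B|=O(\kappa)$. If also $\mathcal G$ holds and $\theta'$ is feasible, (4) gives $\xi_B\ge\zeta$. These conditions fail with probability at most $m^{-80}$, so $\mathbb E(\zeta-\xi_B)_+\le m^{-50}$. Together with (21), this proves the first bound in (10).

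Finally,

$$\mathbb E|\xi_B-\zeta|=\mathbb E\xi_B-\mathbb E\zeta+2\,\mathbb E(\zeta-\xi_B)_+\le\mathbb E\xi_B+m^{-40}.$$

Hence

$$\mathbb E\xi_B^2\le2\,\mathbb E\zeta^2+O(\kappa)\,\mathbb E|\xi_B-\zeta|=O(\kappa)\,(\mathbb E\xi_B+m^{-40}),$$

which is the second bound in (10). □
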